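# CONSISTENCY OF MODULARITY BASED COMMUNITY DETECTION IN UNBALANCED HETEROGENEOUS NETWORKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The node types of a heterogeneous network often differ in size by orders of magnitude. The existing consistency theory for modularity assumes types of comparable size, a common edge density and diverging degrees. We remove these three assumptions and leave the number of communities unspecified. For the modularity of Zhang and Chen (2018), we show that the parameter condition in their consistency theorem is not sufficient, and we give one that is sufficient and, apart from boundary cases, necessary. Once all expected degrees exceed a constant, a node type is recovered consistently if and only if its own degrees diverge, and we obtain matching bounds on its error exponent. For arbitrary degrees, we define an index from paths between node types. A type can be recovered under every nonsingular blockmodel if and only if its index diverges, and a modularity based procedure attains this threshold.

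## 1. Introduction

Many networks record relations among several kinds of objects. A bibliographic network, for example, links papers to authors and to conferences. Such networks are called *heterogeneous*, and they are usually far from balanced. The DBLP network analyzed by Zhang and Chen (2018) has more than 14,000 papers but only 20 conferences. A conference has hundreds of links, while a paper has a few. We should therefore expect some node types to be much easier to classify than others.

The modularity of Newman and Girvan (2004) is a standard criterion for finding communities. In homogeneous networks its consistency was established by Bickel and Chen (2009) and Zhao et al. (2012), and Bhamidi et al. (2026) treated near-maximizers in the symmetric blockmodel. Barber (2007) defined a bipartite version. Zhang and Chen (2018) defined a modularity for general heterogeneous networks, and their Theorem 2 asserts its consistency under a heterogeneous stochastic blockmodel. Zhang et al. (2022) extended that statement to dynamic networks. A spectral method was studied by Sengupta and Chen (2015).

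The two heterogeneous modularity theorems share several limitations. Every type must contain a fixed fraction of the nodes, and all edge types must have densities of one order. For a single network the expected degree must diverge, and no error rate is given. In addition, their parameter condition does not imply consistency, as we show in Section 5.

More is known about other estimators when there are only one or two types. Optimal error exponents and exact recovery thresholds were found by Abbe and Sandon (2015), Zhang and Zhou (2016) and Zhou and Amini (2018). Zhao et al. (2022) proved consistency of a variational estimator in bipartite networks when the degrees on both sides diverge. The smaller side of a bipartite network can be recovered even when the larger side cannot (Feldman et al., 2015; Florescu and Perkins, 2016; Ndaoud et al., 2019; Braun and Tyagi, 2022). We know of no result of this kind for modularity, and of no characterization of the recoverable types when there are more than two.

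We make three contributions, all for arbitrary type sizes and a separate density for each edge type. First, we correct the parameter condition. Second, we determine the error of the modularity maximizer in each type, with the maximum taken over all partitions. The error exponent of a type is governed by its own degrees, even when a positive fraction of its neighbors is misclassified. In particular, modularity can recover a type exactly in a network of bounded average degree. Third, we find a necessary and sufficient condition on the sizes and densities for a type to be recoverable by any method, and we give a modularity based procedure that succeeds under it.

Section 2 sets out the model and the modularity function, and Section 3 describes the new procedure. The two theorems are stated in Section 4 and illustrated in Section 5. Section 6 discusses what remains open. The proofs are in the supplementary material at the end.

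## 2. Blockmodel and Modularity Function

### 2.1. Unbalanced Heterogeneous Stochastic Blockmodel

The node set is $V=V^{[1]}\cup\dots\cup V^{[L]}$, with $n_l=|V^{[l]}|$. The edge types form a nonempty symmetric set $\mathcal T$ of ordered pairs $(l,h)$, where $l=h$ is allowed. We assume that $\mathcal T$ connects the $L$ types. A sum or minimum over $h$ runs over those $h$ with $(l,h)\in\mathcal T$. The network is simple and undirected, with adjacency matrix $A$ and blocks $A^{[lh]}$.

Node $i$ has a label $c_i\in\{1,\dots,K\}$, where $K\ge2$. The proportion of $V^{[l]}$ with label $a$ tends to $\pi^{[l]}_a>0$. Edges are independent, and for $(l,h)\in\mathcal T$, distinct nodes $i\in V^{[l]}$ and $j\in V^{[h]}$ are linked with probability
$$p_{ij}=\rho_{lh}P^{[lh]}_{c_ic_j}.$$
There are no other edges. Here $\rho_{lh}=\rho_{hl}$, and the matrices $P^{[lh]}=(P^{[hl]})'$ have entries in $(0,p_{\max}]$. The quantities $L,K,\mathcal T,\pi,P$ are fixed. Limits are taken along any sequence with
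$$n_l\to\infty,\qquad \rho_{lh}\to0,\qquad n_ln_h\rho_{lh}\to\infty\qquad\text{for all }(l,h)\in\mathcal T.$$
The last condition only says that the expected number of edges of each type diverges. Put
$$\lambda_{lh}=n_h\rho_{lh},\qquad \lambda_l=\min_h\lambda_{lh},\qquad \lambda_*=\min_l\lambda_l .$$
A type-$l$ node has on average of order $\lambda_{lh}$ neighbors of type $h$. Note that $\lambda_{lh}/\lambda_{hl}=n_h/n_l$ can be of any order.

An *assignment* $e$ gives each node a positive integer label, with no limit on the number of labels. Let $N_l(e)$ be the number of type-$l$ nodes with $e_i\ne c_i$, minimized over one-to-one renamings of the labels of $e$. An estimator $\hat c$ is *consistent for type $l$* if $N_l(\hat c)/n_l\to0$ in probability.

### 2.2. Modularity Function

For a nonnegative matrix $B$ whose entries sum to $|B|$, let
$$M(B)=\frac{B}{|B|}-\frac{(B\mathbf 1)(\mathbf 1'B)}{|B|^2},\qquad M(0)=0.$$
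The modularity of Zhang and Chen (2018) is
$$Q(e)=\frac1{L^2}\sum_{(l,h)\in\mathcal T}\ \sum_{i\in V^{[l]},\,j\in V^{[h]}}M(A^{[lh]})_{ij}\,1\{e_i=e_j\}.$$

To describe its population version, define
$$\bar P^{[lh]}=\sum_{a,b}\pi^{[l]}_a\pi^{[h]}_bP^{[lh]}_{ab},\quad T^{[lh]}_{ab}=\frac{\pi^{[l]}_a\pi^{[h]}_bP^{[lh]}_{ab}}{\bar P^{[lh]}},\quad v^{[lh]}_b=\sum_aT^{[lh]}_{ab},\quad W^{[lh]}=M(T^{[lh]}).$$
A *profile* $\mathcal R=(R_{la})$ consists of a finitely supported probability vector for each type $l$ and community $a$. In the profile $\mathcal R(e)$ of an assignment, $R_{la}(k)$ is the fraction of the type-$l$ nodes of community $a$ that receive label $k$. With $\delta_{ab}=1\{a=b\}$, set
$$F(\mathcal R)=\sum_{(l,h)\in\mathcal T}\sum_{a,b}W^{[lh]}_{ab}\langle R_{la},R_{hb}\rangle,\qquad \Delta(\mathcal R)=\max_{l,h,a,b}\big|\langle R_{la},R_{hb}\rangle-\delta_{ab}\big|,$$
where the maximum is over all pairs of types. The true labels have $\Delta=0$ and $F=F^*=\sum_{(l,h)\in\mathcal T}\operatorname{tr}W^{[lh]}$. Our parameter condition is the following.

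**Condition A.** There is $g>0$ such that $F^*-F(\mathcal R)\ge g\,\Delta(\mathcal R)$ for every profile $\mathcal R$.

**Proposition 1.**

*(a) Suppose that $W^{[lh]}_{ab}\le0$ for all $a\neq b$ and all $(l,h)\in\mathcal T$. Call an edge type strict if all its inequalities are strict. If strict edge types exist and connect the $L$ types, then Condition A holds.*

*(b) Suppose that $F(\mathcal R)>F^*$ for some profile and that $\lambda_*\to\infty$. Then, with probability tending to one, $\Delta(\mathcal R(\hat c))$ is bounded away from zero for every maximizer $\hat c$ of $Q$.*

Part (a) allows edge types with no community structure. For $L=1$ it is the sign condition of Zhao et al. (2012).

Part (b) shows that the true partition can be recovered only if $W=(W^{[lh]})$ lies in the convex cone on which $F\le F^*$. Condition A holds at every interior point of this cone. Indeed, take $W^0$ as in part (a). For interior $W$, the point $W-xW^0$ is in the cone for some $x>0$, and $F^*-F$ is linear in $W$. So Condition A is necessary apart from boundary cases.

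## 3. Modularity Maximization Along Routes

When some degrees are small, maximizing $Q$ can fail even for types of large degree (Proposition 2 below). This section describes a procedure that averages over low degree nodes instead of labeling them. It follows sequences of types, which are the meta-paths of Sun and Han (2012).

A *route* from $l$ is a sequence $\omega=(l_0,\dots,l_r;t)$ with $r\ge0$ and $l_0=l$. The types $l_0,\dots,l_r$ are distinct, consecutive pairs lie in $\mathcal T$, and $(l_r,t)\in\mathcal T$. The type $t$ may equal any $l_j$. Write $s=l_r$ and $D_k=\prod_{j<k}\lambda_{l_jl_{j+1}}$. The *strength* of the route and the *index* of type $l$ are
$$\Lambda(\omega)=\min\{D_1,\dots,D_r,\ \lambda_{st},\ \lambda_{st}\lambda_{ts}\},\qquad \Lambda_l=\max_{\omega\text{ from }l}\Lambda(\omega).$$
The last two terms measure whether the edges of type $(s,t)$ reveal the communities of type $s$. The products $D_k$ measure whether enough paths carry this information back to a type-$l$ node.

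The procedure also needs each step of the route to involve many nodes. Put $q_r=1$ and, for $j=r-1,\dots,0$,
$$x_j=\lambda_{l_jl_{j+1}}q_{j+1},\qquad q_j=\min(1,x_j).$$
Then $x_0=\min_kD_k$ when $r\ge1$. Let $m_j=n_{l_j}q_j$ and $\Gamma(\omega)=\min\{\Lambda(\omega),m_0,\dots,m_r\}$.

For a weighted network $B$ on $N$ nodes and an assignment with classes $S_1,S_2,\dots$, define
$$Q_\tau(e;B)=\sum_k\frac1{\tau+|S_k|/N}\sum_{i,j\in S_k}M(B)_{ij}.$$
At $\tau=0$ this is, up to scale, the balanced modularity of Bolla (2011). As $\tau\to\infty$, $\tau Q_\tau$ tends to the Newman–Girvan modularity. A small positive $\tau$ penalizes splitting a community, so $K$ need not be known.

**Algorithm 1.** The input is the network and a type $l$. Ties are broken by a fixed ordering.

1. Compute $\hat\Gamma(\omega)$ for each route from $l$, replacing every $\lambda_{hk}$ by $|A^{[hk]}|/n_h$. Choose the route with the largest value, and set $\tau=1/\lceil\log(2+\hat\Gamma(\omega))\rceil$.
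2. For $j\in V^{[t]}$, let $d_j$ be its number of type-$s$ neighbors. Form the network $B$ on $V^{[s]}$ with zero diagonal and
$$B_{ii'}=\sum_{j\in V^{[t]}:\,d_j\ge2}\frac{A_{ij}A_{i'j}}{d_j-1},\qquad i\ne i'.$$
3. Maximize $Q_\tau(\cdot\,;B)$. If $r=0$, output the maximizer. Otherwise let $y_i$ be the indicator vector of the label given to $i\in V^{[s]}$.
4. For $j=r-1,\dots,0$ and $i\in V^{[l_j]}$, let $y_i$ be the average of the nonzero vectors $y_k$ over the neighbors $k\in V^{[l_{j+1}]}$ of $i$. If there are none, let $y_i=0$.
5. Output the maximizer of $Q_\tau(\cdot\,;B^\dagger)$, where $B^\dagger_{ii'}=\langle y_i,y_{i'}\rangle$ for $i,i'\in V^{[l]}$.

The weights in Step 2 are the collaboration weights of Newman (2001). The algorithm uses neither $K$ nor any other model parameter.

## 4. Consistency

We begin with the original modularity $Q$. For $a\ne b$, let
$$z^{[lh]}_{abk}=\frac{\delta_{ka}-\delta_{kb}-v^{[lh]}_a+v^{[lh]}_b}{\bar P^{[lh]}},$$
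and define the error exponent of type $l$ by
$$I_l=\min_{a\ne b}\ \sup_{u\ge0}\ \sum_h\lambda_{lh}\sum_{k=1}^K\pi^{[h]}_kP^{[lh]}_{ak}\Big\{1-\exp\big(-u\,z^{[lh]}_{abk}/\lambda_{lh}\big)\Big\}.$$

**Theorem 1.** *Assume Condition A. Then $I_l/\lambda_l$ is bounded above and below by positive constants. For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$ and the fixed parameters, with the following property. If $\lambda_*\ge C_\epsilon$, then for each $l$, with probability at least $1-e^{-\epsilon I_l/2}-o(1)$, every maximizer $\hat c$ of $Q$ over all assignments satisfies*
$$\big\lfloor n_le^{-(1+\epsilon)I_l}\big\rfloor\ \le\ N_l(\hat c)\ \le\ n_le^{-(1-\epsilon)I_l},$$
*and one renaming of the labels is optimal for all types. In particular, if $\lambda_*\ge C_{1/2}$, then $\hat c$ is consistent for type $l$ if and only if $\lambda_l\to\infty$.*

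Zhang and Chen (2018) take all $n_l$ of order $n=|V|$, a common density $\rho_n$, and $n\rho_n\to\infty$. In that setting Theorem 1 gives their conclusion under the corrected condition, and it replaces an $o(1)$ error by the exact exponent. Whenever $\lambda_*\to\infty$, type $l$ is recovered without error if $\liminf I_l/\log n_l>1$, and is not if $\limsup I_l/\log n_l<1$, in both cases with probability tending to one.

The theorem places no restriction on the ratios $n_l/n_h$, and the other types may have bounded degrees. A positive fraction of the neighbors of a type-$l$ node is then misclassified, and the maximizer chooses those labels together with the label of the node. The main step of the proof shows that such errors do not spread to type $l$.

A constant lower bound on $\lambda_*$ is needed.

**Proposition 2.** *Let $L=2$ and $\mathcal T=\{(1,2),(2,1)\}$. If $\lambda_{12}\to\infty$ and $\lambda_{21}\le1/(Kp_{\max})$, then no maximizer of $Q$ is consistent for type 1.*

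This failure comes from the criterion, and the data may still determine the communities. The next theorem covers all sizes and densities.

**Theorem 2.** *Fix a type $l$.*

*(a) If every $P^{[hk]}$, $(h,k)\in\mathcal T$, is nonsingular and $\Lambda_l\to\infty$, then Algorithm 1 is consistent for type $l$.*

*(b) Let the labels be independent and uniform, and let $P^{[hk]}_{ab}=1+\theta\delta_{ab}$ for all $(h,k)\in\mathcal T$, where $\theta>0$. Put $c_\theta=\max\{2L\theta,(2L\theta)^{L+1}\}$. Every estimator $\hat c$, even one that knows all parameters, satisfies*
$$\frac{E\,N_l(\hat c)}{n_l}\ \ge\ \frac1{2K}-\sqrt{\frac{\log K}{8}\Big(c_\theta\Lambda_l+\frac1{n_l}\Big)}.$$

*Consequently, type $l$ can be estimated consistently under every blockmodel with nonsingular matrices if and only if $\Lambda_l\to\infty$.*

For the last assertion, suppose that $\Lambda_l$ is bounded along a subsequence, and take $\theta$ small in part (b). That model is nonsingular. It also satisfies Condition A and the condition of Zhang and Chen (2018), so neither of those conditions permits a weaker requirement than $\Lambda_l\to\infty$.

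Part (a) does not require assortativity. If $\lambda_*\ge1$, then $\Lambda_l=\max_h\lambda_{lh}$. Hence Algorithm 1 needs one edge type at $l$ to have diverging degree, whereas in the setting of Theorem 1 the maximizer of $Q$ needs all of them to. The reason is that $Q$ gives a sparse edge type the same total weight as a dense one.

## 5. Examples

**Example 1: the summed sign condition is not sufficient.** Theorem 2 of Zhang and Chen (2018) assumes that $\sum_{l,h}W^{[lh]}$ has positive diagonal entries and negative off-diagonal entries. Take $L=K=2$, $n_1=n_2$, equal community proportions, a common density and diverging degrees. Let
$$P^{[lh]}=\begin{pmatrix}1+\theta_{lh}&1-\theta_{lh}\\1-\theta_{lh}&1+\theta_{lh}\end{pmatrix},\qquad\theta_{11}=0.8,\quad\theta_{12}=\theta_{21}=0.1,\quad\theta_{22}=-0.4.$$
Then $W^{[lh]}_{ab}=\theta_{lh}(2\delta_{ab}-1)/4$ and $\sum\theta_{lh}=0.6$, so the summed condition holds. With $\zeta_l=R_{l1}-R_{l2}$,
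$$4F(\mathcal R)=0.825\,|\zeta_1|_2^2-0.4\,|\zeta_2-\zeta_1/4|_2^2 .$$
This is largest when $|\zeta_1|_2^2=2$ and $\zeta_2=\zeta_1/4$. By the uniform approximation (S1) below, the maximizer of $Q$ has $|\zeta_2|_2^2\to1/8$, while consistency for type 2 requires $|\zeta_2|_2^2\to2$. If only two labels are allowed, the error rate in type 2 tends to $3/8$. The same example applies to the single-network case of Theorem 1 in Zhang et al. (2022).

**Example 2: bounded average degree.** Consider a bipartite network satisfying Condition A, in which $\lambda_{21}$ is a large constant and $n_2/(n_1\log n_1)\to\infty$. The average degree is bounded, and a positive fraction of the type-2 nodes is isolated. Since $\lambda_{12}/\log n_1\to\infty$, Theorem 1 shows that the maximizer of $Q$ classifies every type-1 node correctly, with probability tending to one.

**Example 3: recovery through an unrecoverable type.** Consider a chain of three types with
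$$n_1=n_3=n,\qquad n_2=n^6,\qquad\rho_{12}=n^{-4},\qquad\rho_{23}=n^{-2},$$
and with the matrices of Theorem 2(b) for any fixed $\theta$. The average degree tends to zero. Type 1 is linked only to type 2, which cannot be recovered because $\Lambda_2=1/n$. The edges between types 1 and 2 do not suffice to recover type 1, because $\lambda_{12}\lambda_{21}=1/n$. However, the route $(1,2,3;2)$ has strength $\min\{n^2,n,n^4,n^3\}=n$, so Algorithm 1 is consistent for type 1.

## 6. Discussion

In an unbalanced network, consistency has to be assessed one type at a time. For the modularity $Q$ it is decided by the smallest degree of the type, provided that all degrees exceed a constant. For general estimators it is decided by the index $\Lambda_l$.

Several questions remain. We have not located the transition between the constants in Theorem 1 and Proposition 2. Theorem 2 identifies the consistency threshold but not the optimal error rate, and its necessity statement concerns the class of models: when $\Lambda_l$ is of constant order, it does not exclude recovery for strong contrasts. Edge types with singular matrices can be discarded before Algorithm 1 is run, but we do not select them from the data. Finally, like the earlier consistency theorems, ours concern global maximizers and give no guarantee for the Louvain heuristic.

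# Supplementary Material

The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters. We write $x\asymp y$ for $cy\le x\le Cy$, and "w.h.p." for "with probability tending to one". For a matrix $H$, let $\|H\|=\max x'Hy$, the maximum being over vectors with entries in $[-1,1]$. It is attained at sign vectors.

## S1. Preliminary Lemmas and Proof of Proposition 1

Our use of this norm follows Guédon and Vershynin (2016). The random signs below play the role of the random merging in Dinh and Thai (2011).

**Lemma S1.**

*(i) If $B$ and $\tilde B\ne0$ are nonnegative, then $\|M(B)-M(\tilde B)\|\le6\|B-\tilde B\|/|\tilde B|$.*

*(ii) For any assignment $e$ and any $\alpha_k\in[0,1]$, we have $\big|\sum_k\alpha_k\sum_{e_i=e_j=k}H_{ij}\big|\le\|H\|$.*

*(iii) If $\Delta=\Delta(\mathcal R)<1/4$, then after one renaming $R_{la}(a)\ge1-2\Delta$ for all $l$ and $a$. This renaming is optimal for every type.*

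*Proof.* (i) The case $B=0$ is trivial. Otherwise $B/|B|$ and $\tilde B/|\tilde B|$ differ in norm by at most $2\|B-\tilde B\|/|\tilde B|$. Their vectors of row sums, and of column sums, differ in $\ell^1$ by at most the same amount. Adding the three bounds gives the claim.

(ii) Take independent uniform signs $\varsigma_k$ and put $x_i=\varsigma_{e_i}\sqrt{\alpha_{e_i}}$. The sum equals $E\sum_{ij}x_iH_{ij}x_j$.

(iii) Since $\langle R_{1a},R_{1a}\rangle\ge1-\Delta$, some label $k_a$ has $R_{1a}(k_a)\ge1-\Delta$. These labels are distinct because $(1-\Delta)^2>\Delta$. Moreover, $1-\Delta\le\langle R_{1a},R_{la}\rangle\le R_{la}(k_a)+\Delta$. Thus $k_a$ is the majority label of community $a$ in every type. ∎

Assume $\lambda_*\ge1$, and let $\bar A^{[lh]}=(\rho_{lh}P^{[lh]}_{c_ic_j})$, with the diagonal included. Bernstein's inequality and a union bound over the $2^{n_l+n_h}$ pairs of sign vectors give, w.h.p.,
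$$\|A^{[lh]}-EA^{[lh]}\|\le C\{(n_l+n_h)n_ln_h\rho_{lh}\}^{1/2}.$$
Let $\xi=\lambda_*^{-1/2}+o(1)$, where the deterministic $o(1)$ term covers $\max_l1/n_l$ and the errors in the community proportions. By Lemma S1, w.h.p.,
$$\|A^{[lh]}-\bar A^{[lh]}\|\le C\xi\,|\bar A^{[lh]}|,\qquad\sup_e\big|L^2Q(e)-F(\mathcal R(e))\big|\le C\xi.\tag{S1}$$

**Proof of Proposition 1.** (a) The rows of $W^{[lh]}$ sum to zero. So its diagonal entries are nonnegative, and they are positive if $(l,h)$ is strict. Hence
$$F^*-F(\mathcal R)=\sum_{(l,h)\in\mathcal T}\sum_{a,b}|W^{[lh]}_{ab}|\,\big|\langle R_{la},R_{hb}\rangle-\delta_{ab}\big|.$$
For strict $(l,h)$, each deviation $|\langle R_{la},R_{hb}\rangle-\delta_{ab}|$ is therefore at most $C(F^*-F)$.

The quantity $1-\langle R,\tilde R\rangle$ is the probability that independent draws from $R$ and $\tilde R$ differ, so it satisfies the triangle inequality. Any two types, equal or not, are joined by a walk of between 1 and $L+1$ strict steps. Thus $1-\langle R_{la},R_{ha}\rangle\le C(F^*-F)$ for all $l,h$. For $a\neq b$, choose a strict pair $(l,k)$ and use
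$$\langle R_{la},R_{hb}\rangle\le\langle R_{la},R_{kb}\rangle+1-\langle R_{kb},R_{hb}\rangle.$$

(b) The given profile is a limit of profiles of assignments. By (S1), w.h.p. $F(\mathcal R(\hat c))\ge F(\mathcal R)-o(1)$. Since $|F-F^*|\le C\Delta$, the claim follows. ∎

## S2. Proof of Theorem 1

For $i\in V^{[l]}$ and $Y\subset V$, define
$$w_i(Y)=\sum_h\frac1{\lambda_{lh}}\sum_{j\in Y\cap V^{[h]}}A_{ij},\qquad\mu(Y)=\sum_{k=1}^L\frac{|Y\cap V^{[k]}|}{n_k}.$$
For $b\le K$, the score of label $b$ at the true assignment is
$$\sigma_i(b)=\sum_h\frac1{\lambda_{lh}\bar P^{[lh]}}\sum_{j\in V^{[h]}}A_{ij}\big(1\{c_j=b\}-v^{[lh]}_b\big).$$
Set $\sigma_i(b)=0$ for $b>K$, and note that $\sum_b\sigma_i(b)=0$. Let $X_{ib}=\sigma_i(c_i)-\sigma_i(b)$, and let $X_i$ be its minimum over $b\le K$ with $b\ne c_i$.

We show that, with few exceptions, $X_i$ decides whether $i$ is misclassified. To do so, we enclose all other misclassified nodes in a small set that is independent of the edges at $i$. This combines the core construction of Alon and Kahale (1997) and Coja-Oghlan (2010) with a leave-one-out argument, as used for eigenvectors by Abbe et al. (2020).

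**Lemma S2.** *Under Condition A, $I_l\asymp\lambda_l$. For each $\epsilon\in(0,1)$ there is $\gamma>0$ such that, if $\lambda_*$ exceeds a constant depending on $\epsilon$, then eventually*
$$P(X_i\le\gamma)\le e^{-(1-\epsilon/4)I_l}\quad\text{for all }i\in V^{[l]},$$
*and $P(X_i<-\gamma)\ge e^{-(1+\epsilon/4)I_l}$ for all type-$l$ nodes of some community.*

*Proof.* Fix $a=c_i$ and $b\ne a$. Put $\kappa_h=\lambda_l/\lambda_{lh}\in(0,1]$ and
$$f(u)=\sum_h\kappa_h^{-1}\sum_k\pi^{[h]}_kP^{[lh]}_{ak}\big\{1-\exp(-u\kappa_hz^{[lh]}_{abk})\big\}.$$
Then $I_l=\lambda_l\min_{a\ne b}\sup_{u\ge0}f(u)$. The function $f$ is concave, with
$$f(0)=0,\qquad f'(0)=\frac1{\pi^{[l]}_a}\sum_h\big(W^{[lh]}_{aa}-W^{[lh]}_{ab}\big).$$

In the true profile, move mass $x$ of $R_{la}$ to label $b$. Then $F^*-F=2x\pi^{[l]}_af'(0)+O(x^2)$ and $\Delta\ge2x(1-x)$. So Condition A gives $f'(0)\ge g$.

One $\kappa_h$ equals 1, and $z^{[lh]}_{abb}<0$, so $f'(u)\le C-ce^{cu}$. Hence $f'(u_0)\le-1$ for a constant $u_0$. Since $|f''|\le C$ on $[0,u_0]$, we get $\sup f\asymp1$.

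Now let $\tilde f(u)=-\lambda_l^{-1}\log Ee^{-\lambda_luX_{ib}}$. It is a sum of terms $-\lambda_l^{-1}\log\{1+p_{ij}(e^{-u\kappa_hz}-1)\}$ with $z=z^{[lh]}_{abc_j}$. Because $p_{ij}\to0$ and the proportions converge, $\tilde f-f$ and its first two derivatives tend to zero uniformly on $[0,u_0]$. Markov's inequality gives
$$P(X_i\le\gamma)\le K\exp\{-I_l+\lambda_l(u_0\gamma+o(1))\}.$$

For the lower bound, take the minimizing pair $(a,b)$ and $\gamma\le1/2$. Choose $u\in[0,u_0]$ with $f'(u)=-2\gamma$, and tilt the distribution by $e^{-\lambda_luX_{ib}}$. Under the tilted law, $X_{ib}$ has mean $-2\gamma+o(1)$ and variance at most $C/\lambda_l$. For large $\lambda_*$, it lies in $(-3\gamma,-\gamma)$ with tilted probability at least $1/2$. Undoing the tilt,
$$P(X_i<-\gamma)\ge\tfrac12\exp\{-I_l-\lambda_l(3u_0\gamma+o(1))\}.$$
Choose $\gamma$ small and then $\lambda_*$ large. ∎

**Lemma S3.** *Let $Z=\sum_iJ_i$, where each indicator $J_i$ depends only on the edges at node $i$. Then $\operatorname{var}Z\le2EZ$.*

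*Proof.* Let $\alpha_{ij}=\operatorname{cov}(J_i,A_{ij})/\sqrt{\operatorname{var}A_{ij}}$, or zero if no edge is possible. For $i\ne j$, the variables $J_i$ and $J_j$ are independent given $A_{ij}$. So $\operatorname{cov}(J_i,J_j)=\alpha_{ij}\alpha_{ji}\le(\alpha_{ij}^2+\alpha_{ji}^2)/2$. By Bessel's inequality, $\sum_j\alpha_{ij}^2\le\operatorname{var}J_i\le EJ_i$. ∎

We also use the Chernoff bound $P(Z\ge x)\le(eEZ/x)^x$ for sums of independent indicators.

**Step 1: optimality at a single node.** Work on the event (S1), with $\lambda_*$ large, and let $\hat c$ be any maximizer. Condition A gives $\Delta(\mathcal R(\hat c))\le C\xi$. Rename the labels by Lemma S1(iii), and let $S=\{i:\hat c_i\ne c_i\}$. Then $\mu(S)\le C\xi$ and $N_l(\hat c)=|S\cap V^{[l]}|$.

Changing one label cannot increase $Q$. Hence, for $i\in V^{[l]}$, the label $\hat c_i$ maximizes
$$s_i(k)=n_l\sum_h\ \sum_{j\in V^{[h]}\setminus\{i\}:\ \hat c_j=k}M(A^{[lh]})_{ij}.$$
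By (S1), $|A^{[lh]}|/n_l=(1+O(\xi))\lambda_{lh}\bar P^{[lh]}$. Also by (S1), the columns $j\ne i$ with $\hat c_j=k$ carry a fraction $v^{[lh]}_k+O(\xi)$ of $|A^{[lh]}|$, where $v^{[lh]}_k=0$ for $k>K$. Therefore
$$|s_i(k)-\sigma_i(k)|\le C\{w_i(S)+\xi w_i(V)\}\quad\text{for every }k.$$
It follows that, for a constant $C_0$,
$$\begin{aligned}i\in S&\ \Longrightarrow\ X_i\le C_0\{w_i(S)+\xi w_i(V)\},\\ i\notin S&\ \Longrightarrow\ X_i\ge-C_0\{w_i(S)+\xi w_i(V)\}.\end{aligned}\tag{S2}$$
When $\hat c_i>K$, the first line uses $X_i\le K\sigma_i(c_i)/(K-1)$, which holds because the scores sum to zero.

We now fix the constants. Take $\gamma$ from Lemma S2, and put $\beta=\gamma/(15C_0)$ and $\beta_1=\beta/(4L)$. Choose a constant $\eta>0$ with
$$\eta\le\min\Big\{\frac1e,\Big(\frac{\beta_1}{ep_{\max}}\Big)^2\Big\},\qquad\Big(\frac{eLp_{\max}\eta}{\beta}\Big)^{\beta\lambda_l/L}\le e^{-5I_l}\ \text{ for all }l.$$
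This is possible because $I_l\le C\lambda_l$. Finally, take $C_\epsilon$ large in terms of these constants. In particular, $\xi\le\eta$ and $\mu(S)\le\eta$ eventually.

For $i\in V^{[l]}$ and a fixed set $Y$ with $\mu(Y)\le\eta$, the Chernoff bound applied to each edge type gives
$$P\{w_i(Y)\ge\beta\}+P\{\eta w_i(V)\ge\beta\}\le2Le^{-5I_l}\le e^{-4I_l}.\tag{S3}$$

**Step 2: small sets contain little weight.** We claim that w.h.p.
$$\sum_{l=1}^L\frac1{n_l}\sum_{j\in Y\cap V^{[l]}}w_j(Y)\le\frac\beta2\,\mu(Y)\quad\text{for all }Y\text{ with }\mu(Y)\le\eta.\tag{S4}$$
Write $Y_l=Y\cap V^{[l]}$ and $y_l=|Y_l|/n_l$. It suffices to show, for each $(l,h)\in\mathcal T$ with $Y_l$ and $Y_h$ nonempty, that
$$\sum_{i\in Y_l,\,j\in Y_h}A_{ij}\le\beta_1n_ln_h\rho_{lh}(y_l+y_h)=\beta_1\big(\lambda_{lh}|Y_l|+\lambda_{hl}|Y_h|\big).$$
The mean of the left side is at most $p_{\max}\min(y_l,y_h)/\beta_1$ times the right side. By the choice of $\eta$, we have $ep_{\max}y/\beta_1\le y^{1/2}$ for $y\le\eta$. If $\beta_1\lambda_*\ge6$, the Chernoff bound shows that the failure probability is at most $y_l^{3|Y_l|}y_h^{3|Y_h|}$ for $l\ne h$. For $l=h$, counting each edge once, it is at most $y_l^{3|Y_l|}$.

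There are at most $(e/y_l)^{|Y_l|}\le y_l^{-2|Y_l|}$ sets $Y_l$ of a given size. Moreover, $\sum_{1\le k\le\eta n_l}(k/n_l)^k\to0$ by dominated convergence. A union bound proves (S4).

**Step 3: enclosing the errors.** Let
$$\mathcal B=\{j:X_j\le\gamma\text{ or }\eta w_j(V)\ge\beta\}.$$
By Lemma S2 and (S3), $E\mu(\mathcal B)\le\eta/8$ for large $C_\epsilon$. By Lemma S3, $\mu(\mathcal B)\le\eta/4$ w.h.p. Let $\Omega$ be the event that this bound, (S1) and (S4) all hold.

For a node $i$, let $X_j^{(i)}$ be $X_j$ computed after deleting the edges at $i$. For large $C_\epsilon$ we have $|X_j-X^{(i)}_j|\le\gamma/6$ and $w_j(\{i\})\le\beta$. Define
$$\mathcal B_i=\{j\ne i:X^{(i)}_j\le\gamma/2\text{ or }\eta w_j(V\setminus\{i\})\ge\beta\}\subset\mathcal B.$$
Starting from $Y=\mathcal B_i$, add nodes $j\ne i$ with $w_j(Y)\ge\beta$, one at a time, until none is left. Call the final set $U_i$. It does not depend on the edges at $i$. We claim that on $\Omega$, for every $i$ and every maximizer,
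$$\mu(U_i)\le\eta/2\qquad\text{and}\qquad S\setminus\{i\}\subset U_i.\tag{S5}$$

While $\mu(Y)\le\eta$, inequality (S4) gives $\beta\mu(Y\setminus\mathcal B_i)\le\beta\mu(Y)/2$, and so $\mu(Y)\le2\mu(\mathcal B_i)\le\eta/2$. One step increases $\mu(Y)$ by at most $\max_l1/n_l<\eta/2$. The first claim follows by induction.

For the second, let $Y=S\setminus(U_i\cup\{i\})$ and $j\in Y$. Since $j\notin U_i$, we have
$$X_j>\gamma/3,\qquad\eta w_j(V)\le2\beta,\qquad w_j(S)\le w_j(Y)+2\beta.$$
By (S2), $5C_0\beta=\gamma/3<C_0\{w_j(Y)+4\beta\}$. So $w_j(Y)>\beta$ for every $j\in Y$. As $\mu(Y)\le\eta$, this contradicts (S4) unless $Y$ is empty.

**Step 4: counting the errors.** Call $i$ *exceptional* if $\eta w_i(V)\ge\beta$, or if both $\mu(U_i)\le\eta$ and $w_i(U_i)\ge\beta$. By conditioning on $U_i$ and using (S3), a type-$l$ node is exceptional with probability at most $e^{-4I_l}$.

On $\Omega$, by (S5), every other node has $C_0\{w_i(S)+\xi w_i(V)\}\le2C_0\beta<\gamma$. Let $Z^0$ count the exceptional nodes of type $l$. Let $Z^+$ and $Z^-$ count the type-$l$ nodes with $X_i\le\gamma$ and with $X_i<-\gamma$. By (S2), on $\Omega$,
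$$Z^--Z^0\le N_l(\hat c)\le Z^++Z^0.$$

By Lemma S2 and Markov's inequality, $Z^++Z^0$ exceeds $n_le^{-(1-\epsilon)I_l}$ with probability at most $2e^{-3\epsilon I_l/4}$.

For the lower bound, put $x=n_le^{-(1+\epsilon)I_l}$. There is nothing to prove if $x<1$. Otherwise $EZ^-\ge ce^{3\epsilon I_l/4}x\ge4x$, and Lemma S3 gives
$$P(Z^-<2x)\le8/EZ^-\le Ce^{-3\epsilon I_l/4}.$$
Also $P(Z^0>x)\le e^{-2I_l}$. For large $C_\epsilon$, the three failure probabilities sum to at most $e^{-\epsilon I_l/2}$. Since $P(\Omega)\to1$, both bounds are proved.

If $\lambda_l\to\infty$, the upper bound gives consistency. If $\lambda_l$ is bounded along a subsequence, the lower bound gives an error rate bounded away from zero, with probability bounded away from zero. ∎

## S3. Proof of Proposition 2

Let $m=|A^{[12]}|$. For an assignment $e$, let $o_k$ be the fraction of edges with both ends labeled $k$. Let $\hat u_k$ and $\hat v_k$ be the fractions whose type-1 end, respectively type-2 end, is labeled $k$. Since $o_k\le\min(\hat u_k,\hat v_k)$,
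$$2Q(e)=\sum_k(o_k-\hat u_k\hat v_k)\le\sum_ko_k(1-\hat u_k)\le1-\sum_k\hat u_k^2.$$
The degrees of the type-1 nodes satisfy $\sum_id_i^2=O_P(m^2/n_1)$. Suppose that $\hat c$ is consistent for type 1. By the Cauchy–Schwarz inequality, the misclassified type-1 nodes meet $o_P(m)$ edges. Thus $K$ labels carry all but $o_P(1)$ of $\sum_k\hat u_k$, and $2Q(\hat c)\le1-1/K+o_P(1)$.

Now give each type-1 node its own label, and give each non-isolated type-2 node the label of one of its neighbors. Then $\sum_k\hat u_k\hat v_k\le\max_id_i/m=o_P(1)$, and $m\sum_ko_k$ is the number of non-isolated type-2 nodes. A type-2 node has expected degree $x\le1/K$, so it is non-isolated with probability at least $1-e^{-x}\ge x\{1-1/(2K)\}$. These events are independent. By Chebyshev's inequality, this assignment has $2Q\ge1-1/(2K)-o_P(1)$. Hence $\hat c$ is w.h.p. not a maximizer. ∎

## S4. Proof of Theorem 2

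We need three lemmas for part (a).

**Lemma S4.** *If $\Lambda_l\to\infty$, then $\Gamma^*=\max_{\omega\text{ from }l}\Gamma(\omega)\to\infty$.*

*Proof.* Every subsequence has a further subsequence along which all strengths and all $m_j$ converge in $[0,\infty]$. Along it, take a shortest route whose strength diverges. Clearly $m_0$ and $m_r$ diverge. Suppose that $m_k$ is bounded for some $0<k<r$. Since $x_0\le D_kq_k$, we have $D_k\ge x_0n_{l_k}/m_k$. Therefore
$$\prod_{j<k}\lambda_{l_jl_{j+1}}\lambda_{l_{j+1}l_j}=D_k^2\,\frac{n_l}{n_{l_k}}\to\infty.$$
Along a further subsequence, the factor with some fixed $j<k$ diverges, and a fixed one of $l_j,l_{j+1}$ is the smaller type. Call that type $s$ and the other $t$. Then $\lambda_{st}\ge(\lambda_{st}\lambda_{ts})^{1/2}\to\infty$. Stopping the route at $s$ gives a shorter route of diverging strength, which is a contradiction. ∎

**Lemma S5.** *Let $d$ be a sum of $m\ge4$ independent indicators, each with mean $\asymp\rho$, and let $x=m\rho$. Then $E(1+d)^{-k}\asymp\min(1,x^{-k})$ for $k=1,2$. Deleting one or two summands multiplies $E(1+d)^{-1}$ by $1+O(1/m)$.*

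*Proof.* The lower bounds follow from Jensen's inequality. The upper bounds follow from $E(1-u)^d\le e^{-cxu}$ and
$$\frac1{d+1}=\int_0^1(1-u)^d\,du,\qquad\frac1{(d+1)(d+2)}=\int_0^1u(1-u)^d\,du.$$
Deleting a summand of mean $p$ leaves a sum $\tilde d$ and increases the expectation by $pE\{(\tilde d+1)(\tilde d+2)\}^{-1}$. The relative change is at most $C\rho\min(1,1/x)\le C/m$. ∎

**Lemma S6.** *Consider $N$ nodes whose community proportions $\pi_a$ are at least $c$. Let $G$ be a symmetric nonnegative $K\times K$ matrix with eigenvalues in $[c,C]$. Suppose that $B$ is nonnegative and $\|\alpha B-(G_{c_ic_j})\|\le\zeta N^2$ for some $\alpha>0$. If $\tau>0$ is below a constant, then every maximizer of $Q_\tau(\cdot\,;B)$ misclassifies a fraction $O(\zeta/\tau^2)$ of the nodes.*

*Proof.* The modularity matrix of $(G_{c_ic_j})$ has entries $H_{c_ic_j}/N^2$, where
$$H=\frac G{\pi'G\pi}-\frac{G\pi\pi'G}{(\pi'G\pi)^2},\qquad z'Hz=\min_{u\in\mathbb R}\frac{(z-u\pi)'G(z-u\pi)}{\pi'G\pi}.$$
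The coordinate vectors and their differences are bounded away from the line through $\pi$. Hence $H_{aa}\ge c$, and $H_{aa}+H_{bb}-2H_{ab}\ge c$ for $a\ne b$.

For an assignment with profile $(R_a)$, let $w_k$ be the vector with entries $w_{ka}=\pi_aR_a(k)$. By Lemma S1, $Q_\tau$ is uniformly within $C\zeta/\tau$ of
$$\Phi=\sum_k\frac{w_k'Hw_k}{\tau+|w_k|_1}.$$
Put $\beta_a=H_{aa}\pi_a/(\pi_a+\tau)$. The value of $\Phi$ at the true labels is $\Phi^*=\sum_a\pi_a\beta_a=\sum_k\beta'w_k$. Direct expansion gives
$$(\tau+|w|_1)\beta'w-w'Hw=\sum_a\frac{\tau H_{aa}}{\pi_a+\tau}w_a(\pi_a-w_a)+\sum_{a<b}(\beta_a+\beta_b-2H_{ab})w_aw_b.$$
For small $\tau$, every coefficient on the right is at least $c\tau$. Take $w=w_k$, divide by $\tau+|w_k|_1\le2$, and sum over $k$. This yields
$$\Phi^*-\Phi\ge c\tau\Big\{\sum_a\big(1-\langle R_a,R_a\rangle\big)+\sum_{a<b}\langle R_a,R_b\rangle\Big\}\ge c\tau\Delta.$$
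So a maximizer has $\Delta\le C\zeta/\tau^2$. If $\Delta<1/4$, apply Lemma S1(iii). Otherwise the claim is trivial. ∎

**Proof of part (a).** The expected edge counts diverge, so w.h.p. $\hat\Gamma(\omega)\asymp\Gamma(\omega)$ for every route. The selected pair $(\omega,\tau)$ then satisfies $\Gamma(\omega)\ge c\Gamma^*$, and $1/\tau$ is an integer within $O(1)$ of $\log\Gamma^*$. There are boundedly many such pairs. By a union bound and Lemma S4, it suffices to treat a deterministic route with $\Gamma=\Gamma(\omega)\to\infty$ and a deterministic $\tau\asymp1/\log\Gamma$.

*Step 1: the projected network.* Put $\lambda=\lambda_{st}\min(1,\lambda_{ts})\ge\Gamma$. For sign vectors $x,y$, we have $x'By=\sum_{j\in V^{[t]}}f_j$, where $f_j=0$ if $d_j\le1$, and otherwise
$$f_j=\frac1{d_j-1}\sum_{i\ne i'}A_{ij}A_{i'j}x_iy_{i'}.$$
Thus $|f_j|\le d_j1\{d_j\ge2\}$, and adding one edge at $j$ changes $f_j$ by at most 3. We claim that
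$$\log E\exp\{u\,x'(B-EB)y\}\le Cu^2n_s\lambda\qquad\text{for }|u|\le1.\tag{S6}$$

Suppose first that $\lambda_{ts}\ge1$, and reveal the edges one at a time. Each martingale increment is $A_{ij}-p_{ij}$ times a predictable factor of absolute value at most 6. Its conditional log moment generating function is at most $Cu^2p_{ij}$. Since $\sum p_{ij}\le Cn_s\lambda_{st}$, (S6) follows.

If $\lambda_{ts}<1$, then $s\ne t$ and the $f_j$ are independent. Since $P(d_j=k)\le(p_{\max}\lambda_{ts})^k/k!$,
$$\log Ee^{u(f_j-Ef_j)}\le u^2E\big[d_j^2e^{d_j}1\{d_j\ge2\}\big]\le Cu^2\lambda_{ts}^2.$$
Now (S6) follows from $n_t\lambda_{ts}^2=n_s\lambda$.

Taking $u=\lambda^{-1/2}$ and a union bound over the $4^{n_s}$ pairs $(x,y)$, we obtain $\|B-EB\|\le Cn_s\sqrt\lambda$ w.h.p.

Let $\phi_b=E(1+d_j)^{-1}$ for a type-$t$ node $j$ of community $b$, and let $n_{tb}$ be the number of such nodes. For $i\ne i'$, Lemma S5 gives
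$$EB_{ii'}=\sum_{j\ne i,i'}p_{ij}p_{i'j}\,E\frac1{1+d_j-A_{ij}-A_{i'j}}=\{1+O(1/n_s)\}\frac\lambda{n_s}G_{c_ic_{i'}},$$
where
$$G=P^{[st]}\operatorname{diag}\big(n_s\rho_{st}^2n_{tb}\phi_b/\lambda\big)(P^{[st]})'.$$
Since $\phi_b\asymp\min(1,1/\lambda_{ts})$, the diagonal factors are $\asymp1$. As $P^{[st]}$ is nonsingular, the eigenvalues of $G$ are $\asymp1$. Lemma S6 applies with $\zeta=C(\lambda^{-1/2}+1/n_s)$. So w.h.p. Step 3 of the algorithm misclassifies a fraction $O(\Gamma^{-1/2}\tau^{-2})=o(1)$ of $V^{[s]}$. This settles the case $r=0$. From now on $r\ge1$.

*Step 2: propagating the true labels.* Let $y^*_i$ be the vectors that Step 4 of the algorithm produces from the true labels of type $s$. Call a node *reached* if $y^*_i\ne0$, or equivalently $y_i\ne0$. In that case both vectors are probability vectors. Let $Z_j$ be the $K\times K$ matrix whose row $a$ is
$$\frac1{m_j}\sum_{i\in V^{[l_j]}:\ c_i=a}y_i^*.$$
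We show by downward induction that w.h.p. all singular values of $Z_j$ are $\asymp1$. This implies that the number of reached nodes of type $l_j$ is $\asymp m_j$.

The matrix $Z_r$ is diagonal, with the community proportions as entries. For $j<r$, condition on all edge types except $(l_j,l_{j+1})$, and assume the claim for $j+1$. Write $\rho=\rho_{l_jl_{j+1}}$ and $P_j=P^{[l_jl_{j+1}]}$, and note that $\rho m_{j+1}=x_j$. For $i\in V^{[l_j]}$, let $d_i$ now count its reached neighbors of type $l_{j+1}$. If $c_i=a$, Lemma S5 gives $\psi_a:=E(1+d_i)^{-1}\asymp q_j/x_j$ and, entry by entry,
$$Ey_i^*=\sum_{k\text{ reached}}p_{ik}\,E\Big[\frac1{1+d_i-A_{ik}}\Big]y_k^*=\{1+O(1/m_{j+1})\}\,x_j\psi_a\,(P_jZ_{j+1})_{a\cdot}.$$
Thus $EZ_j$ is within $o(1)$ of $P_jZ_{j+1}$ multiplied on the left by a diagonal matrix with entries $\asymp1$. The vectors $y_i^*$ are conditionally independent with entries in $[0,1]$, so each entry of $Z_j$ has variance $O(1/m_j)$. Since $P_j$ is nonsingular and $m_j\to\infty$, the induction is complete.

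Now take $j=0$, and let $\bar y_a$ be row $a$ of $P_0Z_1$, normalized to sum to one. W.h.p. the matrix $G^\dagger=(\langle\bar y_a,\bar y_b\rangle)$ has eigenvalues $\asymp1$. For $i\in V^{[l]}$, the vector $x_0^{-1}\sum_{k\in V^{[l_1]}}A_{ik}y^*_k$ has conditional mean $(P_0Z_1)_{c_i\cdot}$, and its entries have variance $O(1/x_0)$. Its normalization is $y^*_i$. Normalizing two nonnegative vectors, one of which has $\ell^1$ norm at least $c$, multiplies their $\ell^1$ distance by at most $2/c$. Since $x_0\ge\Gamma$,
$$\frac1{n_l}\sum_{i\in V^{[l]}}|y_i^*-\bar y_{c_i}|_1=O_P(\Gamma^{-1/2}).\tag{S7}$$

*Step 3: propagating the errors.* Rename the estimated labels of type $s$ optimally, which does not change $B^\dagger$. Put
$$\varepsilon_j=\frac1{m_j}\sum_{i\in V^{[l_j]}}|y_i-y_i^*|_1.$$
By Step 1, $\varepsilon_r=O_P(\Gamma^{-1/2}\tau^{-2})$. For a reached node $k$ of type $l_{j+1}$, let $\nu_k=\sum_{i\in V^{[l_j]}}A_{ik}/d_i$, with $0/0=0$. Then
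$$m_j\varepsilon_j\le\sum_k\nu_k\,|y_k-y^*_k|_1.\tag{S8}$$
Under the conditioning of Step 2, Lemma S5 gives $E\nu_k\le Cn_{l_j}\rho q_j/x_j=Cm_j/m_{j+1}$.

Unless $j=r-1$ and $t=l_{r-1}$, the edges between types $l_j$ and $l_{j+1}$ were not used to compute the vectors $y_k$. In that case (S8) and the conditional Markov inequality give $\varepsilon_j=O_P(1)\,\varepsilon_{j+1}$.

In the remaining case, all type-$s$ nodes are reached and the summands of $\nu_k$ are independent. Lemma S5 gives
$$\operatorname{var}\nu_k\le Cn_t\rho\,(q_j/x_j)^2=C(m_j/n_s)^2/\lambda_{st}.$$
Hence $\sum_k\nu_k^2=O_P(m_j^2/n_s)$. Also $\sum_k|y_k-y_k^*|_1^2\le2n_s\varepsilon_r$. The Cauchy–Schwarz inequality in (S8), which needs no independence, gives $\varepsilon_{r-1}=O_P(1)\sqrt{\varepsilon_r}$.

In all cases $\varepsilon_0=O_P(\Gamma^{-1/4}\tau^{-1})$. Since $m_0=n_l$ eventually, combining this with (S7) gives
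$$\|B^\dagger-(G^\dagger_{c_ic_{i'}})\|\le2n_l\sum_{i\in V^{[l]}}|y_i-\bar y_{c_i}|_1=n_l^2\,O_P(\Gamma^{-1/4}\tau^{-1}).$$
By Lemma S6, the output has error rate $O_P(\Gamma^{-1/4}\log^3\Gamma)=o_P(1)$. ∎

**Proof of part (b).** We use the following information-percolation bound. A related bound is due to Abbe and Boix-Adserà (2020).

**Theorem S1** (Polyanskiy and Wu, 2020, Theorem 2, for observations on pairs). *Let the $c_i$ be independent discrete variables. Given these, let the observations $A_{ij}$ be independent, each obtained from $(c_i,c_j)$ through a channel with Kullback–Leibler contraction coefficient at most $\eta_{ij}$. Open each pair independently with probability $\eta_{ij}$. Then the conditional mutual information of $c_u$ and $c_v$ given all observations is at most the probability that an open path joins $u$ and $v$, multiplied by the largest entropy of a label.*

In our model we may take $\eta_{ij}=\theta\rho$, where $\rho$ is the density of the edge type. To see this, pass $(c_i,c_j)$ through an erasure channel that reveals it with probability $\theta\rho$. Output $1\{c_i=c_j\}$ if it is revealed, and otherwise output an independent Bernoulli variable with mean $\rho/(1-\theta\rho)$. This reproduces the law of $A_{ij}$, and the erasure channel has contraction coefficient $\theta\rho$.

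Fix $v\in V^{[l]}$. Let $\chi_h$ be the probability that a given type-$h$ node other than $v$ is joined to $v$ by an open path. We claim that
$$\chi_l\le c_\theta\Lambda_l+1/n_l.\tag{S9}$$
We may assume $\chi_l\ge1/n_l$. A path either goes directly to $v$, or goes to a node that is joined to $v$ without using the starting node. So, with $\rho_{hl}=0$ for $(h,l)\notin\mathcal T$,
$$\chi_h\le\theta\rho_{hl}+\theta\sum_k\lambda_{hk}\chi_k\le\vartheta\max_k\lambda_{hk}\chi_k,\qquad\vartheta=2L\theta.$$
The second inequality uses $\rho_{hl}\le\lambda_{hl}\chi_l$.

Starting from $l_0=l$, let $l_{j+1}$ attain this maximum for $h=l_j$. Stop at the first repetition $l_b=l_a$, where $a<b$. All $\chi_{l_j}$ are positive, and iterating the inequality gives
$$D_k\ge\chi_l\,\vartheta^{-k}\quad(1\le k<b),\qquad\prod_{j=a}^{b-1}\lambda_{l_jl_{j+1}}\ge\vartheta^{-(b-a)}.$$
Because $\lambda_{hk}=n_k\rho_{hk}$, the product around a cycle is the same in both directions. Hence some step of the cycle has $\lambda_{l_jl_{j+1}}\lambda_{l_{j+1}l_j}\ge\vartheta^{-2}$. Let $s$ be the smaller of these two types and $t$ the other, so that $\lambda_{st}\ge1/\vartheta$. We have $s=l_r$ for some $r<b\le L$, and the route $(l_0,\dots,l_r;t)$ has strength at least $\chi_l/c_\theta$. This proves (S9).

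Let $u\ne v$ be type-$l$ nodes. By the symmetry of the labels, $c_u$ and $c_v$ are each uniform given $A$. Theorem S1 and the inequalities of Pinsker and Jensen give
$$E\big|P(c_u=c_v\mid A)-1/K\big|\le\sqrt{\chi_l\log K/2}.$$
So any guess of $1\{c_u=c_v\}$ based on $A$ is wrong with probability at least $1/K-\sqrt{\chi_l\log K/2}$. The guess $1\{\hat c_u=\hat c_v\}$ is wrong for at most a fraction $2N_l(\hat c)/n_l$ of the pairs. Averaging over pairs and applying (S9) gives the stated bound. ∎
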